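# Inferring non-conservative forces from cross-sectional data requires exponentially many cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary population hides the non-conservative forces acting on its cells, and time-resolved snapshots are the usual remedy. Recent theorems show that one transient generically determines an autonomous force. We determine how many cells this takes. For nonlinear diffusions with state-dependent noise, we prove that $n$ cells resolve circulation in only $O\big(\sqrt{(E+\log n)\log n}\big)$ directions at each state. Here $E$ is the free energy of the initial population plus the dissipation of the drive, and the bound does not involve the number of genes $d$. In high dimension, every such system therefore has a twin, with the same noise and a macroscopically different force, that no test can reject with fewer than $\exp(cd^2/(E+d))$ cells. An explicit experiment attains this exponent. For gene networks with bounded analytic regulation, the cost is $e^{cd}$ cells, even when the twin must have a polynomially bounded Jacobian. An exponential barrier also holds for the chemical master equation, where the noise is tied to the force.

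## I. Introduction

Oscillations and differentiation paths depend on forces that do not derive from a landscape [3]. Single-cell sequencing destroys the cells it measures, so these forces must be inferred from independent samples of a population. A standard model is the autonomous diffusion

$$dx=f(x)\,dt+\sqrt{2D(x)}\,dW ,$$

observed through its marginals, which obey

$$\partial_tp_t=-\nabla\cdot\big[fp_t-\nabla\cdot(Dp_t)\big].\tag{1}$$

At steady state, circulation leaves no trace in such data [2]. During a transient, one force has to explain many distributions, and the ambiguity can disappear. Guan et al. characterized when it does for linear systems [4] and for gradient systems with unknown diffusivity [5]. Nguyen and Malysheva [6] showed that a hidden force is pointwise orthogonal to the differences of the scores $\nabla\log p_t$, and obtained conditional rates for a linearized experiment in fixed dimension. Yu and Li [7] proved that, for every sufficiently smooth uniformly elliptic system, the time course from a generic initial density determines both $f$ and $D$. These results leave open how the required sample size grows with the number of genes.

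Maddu, Chardès and Shelley [1] found a clue while analyzing probability flow inference. For an isotropic Ornstein–Uhlenbeck (OU) process, their regularized estimator recovers rotations only along the leading eigenvectors of a matrix built from the moving mean. In their example with $d=10$, recovery saturates at an effective dimension $k^*=4$. Weaker regularization raises $k^*$ but also raises the variance.

We show that a small effective dimension is a property of the data. It constrains every estimator, and it persists for nonlinear forces, multiplicative noise and non-Gaussian populations. We bound it by a thermodynamic budget and the logarithm of the sample size (Theorem 1), and use the unresolved directions to construct indistinguishable forces (Theorem 2). We then prove that the resulting sample complexity is sharp (Theorem 3) and treat reaction networks with molecular noise (Theorem 4). The lower bounds hold for each system satisfying the hypotheses, whether or not it is identifiable.

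Several ingredients have precedents. Gramians of linear systems often have rapidly decaying spectra [8, 9], and poorly excited linear systems can be exponentially hard to learn [10]. Our complex-time estimate adapts the $L^q$ computation of Liskevich and Perelmuter [11]. Square-root laws of the same shape govern polynomial approximation of the exponential [12, 13]. The parametrization of circulation by skew-symmetric fields is standard [14].

## Methodology

### Problem statement

The state space is a product of $d\ge2$ factors. Each is $\mathbb R$ or a circle whose length is an integer multiple of $2\pi$. We fix a smooth positive reference probability density $\mu$, which need not be stationary, and write

$$f=b+\mu^{-1}\nabla\cdot\big(\mu(D+A)\big),\qquad (\nabla\cdot A)_j=\textstyle\sum_i\partial_iA_{ji}.\tag{2}$$

Here $b$ is a drive and $A$ is a skew-symmetric matrix field. We write $|\xi|_D^2=\xi\cdot D\xi$, and $\|\cdot\|$ for the operator norm. We assume that the coefficients are smooth and that

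$$D\succeq I,\qquad \int\operatorname{tr}D\,d\mu<\infty,\qquad \|D^{-1/2}AD^{-1/2}\|\le K,\qquad |b|_{D^{-1}}\le\beta .$$

Set $\kappa=1+K$. The relative density $u_t=p_t/\mu$ then solves

$$\frac d{dt}\int u_t\varphi\,d\mu=-\int\big[(D+A)\nabla u_t-bu_t\big]\cdot\nabla\varphi\,d\mu\tag{3}$$

for test functions $\varphi$ (Materials and Methods). We call $s_t=\nabla\log u_t$ the relative score.

The population is prepared at time $0$. Cells can be sampled at any times in $[\tau,T]$, where $T\ge1$ and $R=T/\tau\ge2$. A *budget* for the experiment is a finite number

$$E\ \ge\ H+\beta^2T,\qquad H=\log\int u_0^2\,d\mu .$$

The Rényi divergence $H$ is a free energy of the initial population, and $\beta^2T$ bounds the dissipation $\int_0^T\mathbb E|b|_{D^{-1}}^2dt$. The main example is a gene network $f(x)=g(x)-x$ with bounded regulation functions $g_i$ and $D=I$. Taking $\mu=\mathcal N(0,I)$, $A=0$ and $b=g$ gives $E=H+O(d)$.

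A competing force $f+h$ should count as different only if the difference is macroscopic and occurs where the cells are. Let $\bar p$ be the average of $p_t$ over $[\tau,T]$. We define

$$\|h\|_*=\frac1d\sup\Big\{\mathbb E_{\bar p}[h\cdot\xi]\ :\ |\xi_i|\le1,\ |\Delta\xi_i|\le1\text{ for all }i,\ \|\nabla\xi\|\le1\Big\}.$$

This is at most the mean absolute error per gene, $d^{-1}\sum_i\mathbb E_{\bar p}|h_i|$, and it discounts rapid oscillations. Throughout, $c$ and $C$ are positive absolute constants unless stated otherwise.

### Hidden circulation

Replacing $A$ by $A+B$, with $B$ skew-symmetric, leaves the noise unchanged and adds the autonomous force

$$h_B=\mu^{-1}\nabla\cdot(\mu B).$$

We denote by $\hat p_t$ the marginals of the modified process, started from the first observable distribution $p_\tau$. In (3), $B$ acts only through $B\nabla u_t$. The question is therefore how many directions the scores $s_t(x)$ span, up to statistical precision, as $t$ varies.

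### Analytical case study: Ornstein–Uhlenbeck process

Take $f(x)=\Omega x$ with $\Omega=-I+\Omega_a$ and $\Omega_a$ skew-symmetric. Let $D=I$ and $p_0=\mathcal N(m_0,I)$. Then $\mu=\mathcal N(0,I)$, $A=-\Omega_a$ and $E=|m_0|^2$, and $s_t$ equals the mean $m_t$. Let $\Pi$ project onto the directions that $m_t$ hardly visits. The choice $B=-\Pi A\Pi$ produces the interaction matrix $\Omega-\Pi\Omega_a\Pi$, which has the form of the estimate found in [1]. In the general case the projector depends on the state.

## Results

### A time course resolves few directions

**Theorem 1.** *Let $L\ge\log(\kappa R(2+E))$. There are times $t_1,\dots,t_k\in[\tau,T]$, depending only on $K,E,\tau,T,L$, with*

$$k\le C\kappa\,(\log R)\sqrt{L(E+L)},\tag{4}$$

*for which the following holds. Let $\Pi(x)$ be the orthogonal projector onto $\{\nabla u_{t_1}(x),\dots,\nabla u_{t_k}(x)\}^\perp$.*

*(i) For all $t\in[\tau,T]$, $\ \mathbb E_{p_t}|\Pi s_t|\le e^{-L}$.*

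*(ii) For every measurable skew-symmetric field $B=\Pi B\Pi$ with $\|B\|\le1$,*

$$\sup_{\tau\le t\le T}\|\hat p_t-p_t\|_{L^1}\le e^{-L}.\tag{5}$$

The proof is in Appendix A. Under (5), samples of $n$ cells from the two models can be coupled to agree with probability at least $1-ne^{-L}/2$, even if the sampling times are chosen adaptively. A test with both error probabilities at most $1/3$ therefore needs $n\ge\frac23e^L$.

For example, when $\|A\|\le1$, the data cannot distinguish $A$ from $A-\Pi A\Pi$, which has rank at most $2k$ at every state.

### High-dimensional systems have indistinguishable twins

The force $h_B$ involves derivatives of $\Pi$, so one might hope that a Jacobian penalty such as that of [1] excludes it. To address this, we call an experiment *$M$-regular* if $M\ge\max(d,E,T)$ and there is a box $Q$ with the following properties.

- Its sides have lengths in $[1,M]$, it lies within one period in periodic coordinates, and $\bar p(Q)\ge0.95$.
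- For $\tau\le t\le T$, $u_t$ extends holomorphically, with modulus at most $e^M$, to the complex points within sup-distance $1/M$ of $Q$.
- The first and second partial derivatives of $\log\mu$ are bounded by $M$ on $Q$.

**Theorem 2.** *In Theorem 1, suppose that $k\le d/100$.*

*(a) There is a smooth compactly supported $h$ with $\|h\|_*\ge1/10$ such that the force $f+h$, with the same $D$, satisfies (5). So does $f+\varepsilon h$ for every $|\varepsilon|\le1$.*

*(b) If the experiment is $M$-regular, one can also arrange $\sup(|h|+\|\nabla h\|)\le M^C$.*

For fixed $K$ and $R$, (4) allows $L=cd^2/(E+d)$, provided this is at least $\log(\kappa R(2+E))$. Rejecting the twin then requires

$$n\ \ge\ \tfrac23\exp\Big(\frac{c\,d^2}{E+d}\Big)\quad\text{cells},\qquad c=c(K,R).\tag{6}$$

This concerns a choice between two fully specified models, so it is distinct from the usual curse of dimensionality in function estimation.

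**Corollary.** *Fix $\tau,T,C_0$. Let $D=I$ and $f(x)=g(x)-x$ on $\mathbb R^d$, where each $g_i$ extends holomorphically, with modulus at most $C_0$, to $\{\max_j|\operatorname{Im}x_j|<d^{-C_0}\}$. Let $p_0$ be any density with $H\le C_0d$ relative to $\mathcal N(0,I)$. For large $d$ there is a smooth $h$ with*

$$\|h\|_*\ge\tfrac1{10},\qquad \sup(|h|+\|\nabla h\|)\le d^{C},\qquad \sup_{\tau\le t\le T}\|\hat p_t-p_t\|_{L^1}\le e^{-cd}.$$

*The constants and the threshold on $d$ depend only on $\tau,T,C_0$.*

Both statements are proved in Appendix B. The Corollary covers logistic regulation with arbitrary bounded weights.

It also separates snapshots from trajectories. The rescaled field $\tilde h=d^{-C}h$ changes the force and its Jacobian by at most $1$, and it still takes $e^{cd}$ cells to detect. Along a tracked cell, $\int_\tau^T\tilde h\cdot(dx-f\,dt)$ has bounded variance. Its mean is zero under $f$ and at least an inverse polynomial in $d$ under $f+\tilde h$. Polynomially many trajectories therefore suffice.

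### The exponent is sharp

**Theorem 3.** *For every $d\ge2$ and $E\ge1$, there is a $d^C$-regular experiment on a $d$-dimensional torus, with $D=I$, $A=0$, $[\tau,T]=[1,2]$ and budget at most $E$, that has the following property. For every smooth $h$ and every probability solution $\hat p_t$ of (1) with force $f+h$,*

$$\|h\|_*\le d^C(1+\sup|h|)\exp\Big(\frac{Cd^2}{E+d}\Big)\int_1^2\|\hat p_t-p_t\|_{L^1}\,dt .$$

The proof is in Appendix C. If cells are sampled at uniformly random times, the integral is the $L^1$ distance between the two laws of one observation. Two laws at distance $\varepsilon$ can be told apart with $O(\varepsilon^{-2})$ observations.

Consider all $d^C$-regular experiments with $A=0$, window $[1,2]$ and budget at most $E$. Let $n^*$ be the least sample size with which one of them can test the truth against each competitor satisfying $\|h\|_*\ge1/10$ and $\sup|h|\le d^{C'}$. Here $C'$ is a sufficiently large constant, and the test may depend on the competitor. Theorems 2 and 3 give, for large $d$,

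$$\boxed{\ \log n^*\asymp\frac{d^2}{E+d}\qquad\text{for }1\le E\le \frac{c\,d^2}{\log d}.\ }$$

A polynomial sample size thus requires a budget of order at least $d^2/\log d$. A bounded cost per gene supplies only $O(d)$.

### Earlier snapshots and further experiments

The waiting time $\tau$ enters (4) only through a logarithm. It can be removed at the price of a weaker exponent.

**Proposition.** *Let $L\ge\log(2\kappa(2+E))$, and suppose that $\mathbb E_{p_t}|s_t|^2\le e^L/T$ on $(0,T]$. Apply Theorem 1(ii) or Theorem 2(a) with $\tau=Te^{-3L}/8$ and with $5L$ in place of $L$, so that $k\le C\kappa L^{3/2}\sqrt{E+L}$. If the modified process starts from $p_0$ at time $0$, then $\|\hat p_t-p_t\|_{L^1}\le2e^{-L}$ on all of $[0,T]$.*

For bounded $K$ and $E=O(d)$, knowing $p_0$ exactly and sampling at all times therefore still leaves a cost of $\exp(cd^{1/3})$.

Theorems 1 and 2(a) also apply to $J$ experiments that share $\mu,D,A$ and have their own initial laws and drives, each with budget $E$. One lets $\Pi$ annihilate all $Jk$ gradients, and the proofs give a single $h$ hidden from every experiment when $Jk\le d/100$. For fixed $K,R$ and $E=O(d)$, a polynomial sample size then requires $J\gtrsim\sqrt{d/\log d}$.

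### Molecular noise does not remove the barrier

In a reaction network, changing the force also changes the noise, which might expose a twin. We test this in the birth–death model of gene regulation used in [1], with a cap on molecule counts. On $\{0,\dots,N\}^d$, gene $i$ is transcribed at rate $\alpha_i(x)\in[0,\bar\alpha]$, with $\alpha_i=0$ when $x_i=N$, and degraded at the known rate $\ell x_i$. The activity $\mathcal A=d(\bar\alpha+\ell N)T$ takes the place of the budget.

**Theorem 4.** *Let $L\ge\log(2+\mathcal A)$ and $k=1+\lceil7\sqrt{L(\mathcal A+L)}\rceil<d$. For every such network and every initial law, there are transcription rates $\hat\alpha_i\in[0,2\alpha_i]$ with two properties.*

*(i) From the same initial law, $\|\hat p_t-p_t\|_1\le e^{-L}$ for all $t\in[0,T]$.*

*(ii) We have $\hat\alpha_i(x)\in\{0,2\alpha_i(x)\}$ outside an exceptional set of pairs $(x,i)$. In the true process, the expected number of exceptional transcriptions during $[0,T]$ is at most*

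$$k\bar\alpha T+\frac{d\log(N+1)+2\mathcal A}{\log(d/k)} .$$

The proof is in Appendix D. Fix $\bar\alpha,\ell,N,T$ and $\varepsilon>0$. For $L=cd$ with $c$ small enough and $d$ large, the bound in (ii) is below $\varepsilon d$. A cell whose genes are active undergoes order $d$ transcriptions. One can therefore switch off or double the rates behind almost all of them, and $e^{cd}$ cells are needed to notice.

## Discussion

Identifiability from one time course is compatible with exponential sample complexity. The experiment of Theorem 3 with $E=1$ has both properties. The obstruction is smoothness in time: a population with a limited budget cannot bring many independent scores to the same state. Denser sampling does not change this.

The results have four limitations.

- The constants are large and not optimized, so (6) is a scaling law and not a numerical guide for ten genes.
- Sharpness is proved in $d$ and $E$. It is not proved in $K$ or $R$, nor for the Proposition or Theorem 4.
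- The twins need not be linear or sparse, so structural assumptions can exclude them (see, for instance, [18]).
- Force-dependent noise is treated through the master equation, where the twin rates may vary irregularly with the state. We do not construct smooth twins within the chemical Langevin class.

Recovering high-dimensional circulation at reasonable cost therefore calls for structural priors, many perturbation experiments, or measurements that follow individual cells.

## II. Materials and Methods

### A. Variational solutions

Let $\mathcal V=\{u\in L^2(\mu):\int|\nabla u|_D^2\,d\mu<\infty\}$. The form in (3) is closed and sectorial on $\mathcal V$, also for measurable $A$. We use the following standard facts [16].

The form generates a positivity-preserving semigroup on $L^2(\mu)$. The map $z\mapsto u_z$ is holomorphic with values in $\mathcal V$ for $|\arg z|<\arctan(1/K)$, and it is $L^2$-continuous at $0$ along rays. Smooth Lipschitz functions of elements of $\mathcal V$ are admissible test functions, and $\varphi=1$ gives conservation of mass. Since $\int\operatorname{tr}D\,d\mu<\infty$, compactly supported smooth functions are dense in $\mathcal V$. For smooth coefficients, $\mu u_t$ is therefore the law of the diffusion, which does not explode.

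### B. Polynomial approximation

Suppose $F$ is holomorphic and bounded by $F_0$ inside the Bernstein ellipse of parameter $e^\eta$ around an interval. Its $j$th Chebyshev coefficient is at most $2F_0e^{-j\eta}$. Interpolation at $k$ Chebyshev points has error at most $4F_0e^{-(k-1)\eta}/\eta$ [17, Theorems 8.1–8.2]. By duality, both bounds hold for vector-valued $F$.

We also use Markov's inequality: a polynomial of degree $\nu$ bounded by $1$ on $[-\rho,\rho]$ has $r$th derivative at most $(\nu^2/\rho)^r$ there.

## References

1. S. Maddu, V. Chardès, M. J. Shelley, *Inferring biological processes with intrinsic noise from cross-sectional data*, arXiv:2410.07501.
2. C. Weinreb et al., *Fundamental limits on dynamic inference from single-cell snapshots*, PNAS 115 (2018).
3. J. Wang, L. Xu, E. Wang, *Potential landscape and flux framework of nonequilibrium networks*, PNAS 105 (2008).
4. V. Guan et al., *Identifying drift, diffusion, and causal structure from temporal snapshots*, arXiv:2410.22729.
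5. V. Guan et al., *Gradient-flow SDEs have unique transient population dynamics*, arXiv:2505.21770.
6. N. D. Nguyen, V. Malysheva, *Beyond gradient flow: identifiability and recovery from distribution snapshots*, arXiv:2609.35060.
7. P. Yu, Q. Li, *On the identifiability of autonomous stochastic differential equations from time marginals*, arXiv:2612.19814.
8. T. Penzl, *Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case*, Systems Control Lett. 40 (2000).
9. B. Beckermann, A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl. 38 (2017).
10. A. Tsiamis, G. J. Pappas, *Linear systems can be hard to learn*, IEEE CDC (2021).
11. V. A. Liskevich, M. A. Perelmuter, *Analyticity of submarkovian semigroups*, Proc. Amer. Math. Soc. 123 (1995).
12. M. Hochbruck, C. Lubich, *On Krylov subspace approximations to the matrix exponential operator*, SIAM J. Numer. Anal. 34 (1997).
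13. S. Sachdeva, N. K. Vishnoi, *Faster algorithms via approximation theory*, Found. Trends Theor. Comput. Sci. 9 (2014).
14. Y.-A. Ma, T. Chen, E. B. Fox, *A complete recipe for stochastic gradient MCMC*, NeurIPS (2015).
15. D. M. Kane, *A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions*, FOCS (2012).
16. E. M. Ouhabaz, *Analysis of Heat Equations on Domains*, Princeton (2005).
17. L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM (2013).
18. R. Schwank, M. Drton, *Non-parametric recovery of causal diffusion mechanisms from steady-state observations*, arXiv:2606.30467.
19. J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer (1972).

## Appendix A: The effective dimension

### 1. Notation and preliminaries

For $0<a\le1$, set

$$q=1+a^2,\qquad \theta=\frac a{4\kappa},\qquad \varrho_z=\sqrt{1+|u_z|^2}.$$

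Note that $\theta\le1/4$ and $\theta<\arctan(1/K)$. An estimate in $L^2(\mu)$ would cost a factor $e^{CE}$. Working in $L^q$ with $q$ near $1$ reduces this to $e^{Ca^2E}$, in a sector of angle proportional to $a$. This trade-off produces the square root in (4).

**Lemma 1.** *For $|\phi|\le\theta$ and $z=se^{i\phi}$,*

$$\sup_{s\le2T}\int\varrho_z\,d\mu\le3a^{-2}e^{8a^2E},\qquad \int_0^{2T}\!\!\int\frac{|\nabla u_z|_D^2}{\varrho_z}\,d\mu\,ds\le12a^{-4}e^{8a^2E}.$$

*Proof.* Let $y(s)=\int\varrho_z^q\,d\mu$. Where $u\ne0$, write $\nabla u=(u/|u|)(X+iY)$ with $X,Y$ real. On $\{u=0\}$ the gradient vanishes almost everywhere. Put

$$\gamma=\frac{1+a^2|u|^2}{\varrho^2}\in[a^2,1].$$

Testing (3) with $\varrho^{q-2}\bar u$ gives

$$y'=-q\int\varrho^{q-2}\operatorname{Re}(e^{i\phi}Z)\,d\mu,\qquad Z=\big[(D+A)(X+iY)-b|u|\big]\cdot(\gamma X-iY).$$

Let $S^2=\gamma|X|_D^2+|Y|_D^2$. We have $|X|_D|Y|_D\le S^2/(2a)$ and $\sqrt\gamma\,|u|\le1+a\varrho$. Hence

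$$\operatorname{Re}Z=S^2-\gamma|u|\,b\cdot X\ge S^2-\beta(1+a\varrho)S,$$

$$|\operatorname{Im}Z|=\big|(\gamma-1)X\cdot DY+(\gamma+1)X\cdot AY+|u|\,b\cdot Y\big|\le\frac\kappa aS^2+\beta\varrho S .$$

Since $\cos\phi\ge0.96$ and $|\sin\phi|\le a/(4\kappa)$, Young's inequality gives

$$\operatorname{Re}(e^{i\phi}Z)\ge0.71\,S^2-\beta\big(1+\tfrac54a\varrho\big)S\ge\tfrac14S^2-2\beta^2(1+a^2\varrho^2).$$

Now $S^2\ge a^2|\nabla u|_D^2$ and $\varrho^{-1}\le\varrho^{q-2}\le1$. With $I(s)=\int|\nabla u_z|_D^2\varrho_z^{-1}d\mu$, we obtain

$$y'\le-\tfrac{a^2}4I+4\beta^2(1+a^2y).$$

By Jensen's inequality, $y(0)\le1+\mathbb E_{p_0}u_0^{a^2}\le1+e^{a^2H}$. Gronwall's lemma then bounds $1+a^2y(s)+\frac{a^4}4\int_0^sI$ by $3e^{a^2H+4a^2\beta^2s}$. For $s\le 2T$ this is at most $3e^{8a^2E}$. ∎

From now on, take $a^2=L/(E+L)$. Let $\langle\cdot\rangle$ denote the average over $(s,\phi)\in[\tau/2,2T]\times[-\theta,\theta]$, and define

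$$w=\langle\varrho_z\rangle\ge1,\qquad G=\langle|\nabla u_z|_D\rangle,\qquad W=8a^{-4}e^{8a^2E}.$$

Then $w\in\mathcal V$ and $|\nabla w|_D\le G$. Cauchy–Schwarz gives $G^2/w\le\langle|\nabla u_z|_D^2/\varrho_z\rangle$. Lemma 1 therefore yields

$$\int w\,d\mu\le W,\qquad T\int\frac{G^2}w\,d\mu\le W.\tag{7}$$

Finally, set $m=\lceil32L\rceil$ and $\eta=8R\,2^{-m}/\theta$. The hypothesis on $L$ gives $L>1$, $W\le8e^{10L}$ and $\eta\le32e^L2^{-m}$. Hence

$$7\kappa^2(1+E)\,\eta W\le1792\,e^{13L}2^{-m}\le e^{-L}.\tag{8}$$

### 2. Interpolation in time

Divide $[\log\tau,\log T]$ into $\lceil4\theta^{-1}\log R\rceil$ equal intervals, each of length at most $\theta/4$. In each, take $m$ equally spaced nodes including the endpoints. The exponentials of these nodes are the times $t_j$, and their number $k$ satisfies (4).

**Lemma 2.** *For $t\in[\tau,T]$ there are real numbers $l_j(t)$, with $\sum_j|l_j(t)|\le m^m$, such that*

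$$\Big|\nabla u_t-\sum_jl_j(t)\nabla u_{t_j}\Big|\le\eta G\qquad\text{almost everywhere.}$$

*Proof.* Interpolate $F(\zeta)=\nabla u_{e^\zeta}$ at the nodes of an interval containing $\log t$. The $l_j$ are the Lagrange weights, each at most $(m-1)^{m-1}$ in modulus.

Apply Hermite's remainder formula on a circle of radius $r\in[5\theta/8,\theta]$ about the midpoint of the interval. Each node is within $\theta/4$ of $\log t$, while the circle is at least $\theta/2$ from the interval. The error is therefore at most $2^{-m}(\pi\theta)^{-1}\oint|F|\,|d\zeta|$.

Averaging over $r$ bounds the error by $2^{-m}\theta^{-2}$ times the integral of $|F|$ over the disc of radius $\theta$. This disc lies in the averaging region, and its area element is $ds\,d\phi/s$. Since $D\succeq I$, the integral is at most $8\theta RG$. ∎

### 3. Stability of the marginals

Call a measurable skew-symmetric field $B$ *admissible* if $\|B\|\le1$ and

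$$\int_\tau^T\!\!\int\frac{|B\nabla u_t|^2}w\,d\mu\,dt\le4\eta^2W.\tag{9}$$

**Lemma 3.** *If $B$ is admissible and $\hat u$ solves (3) with $A+B$ in place of $A$, then*

$$\|\hat p_t-p_t\|_{L^1}\le\|\hat p_\tau-p_\tau\|_{L^1}+e^{-L}\qquad(\tau\le t\le T).$$

*Proof.* Let $v=\hat u-u$, $r=v/(\eta w)$, $\hat M=D+A+B$ and $\Phi(r)=\sqrt{1+r^2}$. Subtract the two equations and test with $\Phi'(r)$. Since $\nabla v=\eta w\nabla r+\eta r\nabla w$,

$$\frac d{dt}\int\eta w\,\Phi(r)\,d\mu=-\int\Phi''(r)\Big(\eta w|\nabla r|_D^2+\nabla r\cdot\big[\eta r(\hat M\nabla w-bw)+B\nabla u\big]\Big)d\mu .$$

We have $\Phi''\le1$, $r^2\Phi''\le1$ and $|\hat M\nabla w|_{D^{-1}}\le2\kappa G$. Completing the square bounds the right side by

$$\int\Big(4\eta\kappa^2\frac{G^2}w+\eta\beta^2w+\frac{|B\nabla u|^2}{2\eta w}\Big)d\mu .$$

Also $|v|\le\eta w\Phi(r)\le|v|+\eta w$. Integrating in time with (7) and (9) gives

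$$\|v_t\|_{L^1(\mu)}\le\|v_\tau\|_{L^1(\mu)}+\eta W(3+4\kappa^2+E).$$

The last term is at most $e^{-L}$ by (8). ∎

### 4. Proof of Theorem 1

Lemma 2 gives $|\Pi\nabla u_t|\le\eta G$. By (7), Cauchy–Schwarz and $T\ge1$, we have $\int G\,d\mu\le W$. So (i) follows from (8).

If $B=\Pi B\Pi$ and $\|B\|\le1$, then $|B\nabla u_t|\le\eta G$, and the left side of (9) is at most $\eta^2W$. Lemma 3 gives (ii). ∎

### 5. Proof of the Proposition

For $\delta>0$, put $\sigma=u+\hat u+2\delta$ and $r=(\hat u-u)/\sigma\in[-1,1]$. Test the equation for $\hat u$ with $2r-r^2$, and the equation for $u$ with $-2r-r^2$. This gives

$$\frac d{dt}\int\sigma r^2d\mu=-2\int\nabla r\cdot\big[\sigma\hat M\nabla r-2\delta rb+(1+r)B\nabla u\big]d\mu\le4\,\mathbb E_{p_t}|s_t|^2+2\delta\beta^2 .$$

Apply Cauchy–Schwarz and let $\delta\to0$. For $t\le\tau$ we obtain $\|\hat p_t-p_t\|_{L^1}^2\le8\tau e^L/T=e^{-2L}$. Since $5L\ge\log(\kappa R(2+E))$, Lemma 3 covers $[\tau,T]$. ∎

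## Appendix B: Construction of the twins

### 1. Proof of Theorem 2(a)

For $i\le\lfloor d/2\rfloor$, choose $c_i\in\{0,\pi/2\}$ with $\mathbb E_{\bar p}\cos^2(x_{2i}+c_i)\ge1/2$. Let $\xi_{2i-1}=\sin(x_{2i}+c_i)$, and set the other components to zero. This field is allowed in the definition of $\|\cdot\|_*$.

Put $B_0=(\nabla\xi)^{\mathsf T}-\nabla\xi$, where $(\nabla\xi)_{ji}=\partial_i\xi_j$. Then $\|B_0\|\le1$. Writing a colon for the Frobenius product, we have $-B_0:\nabla\xi=\sum_i\cos^2(x_{2i}+c_i)$.

Consider any field of the form

$$B=\chi\,\tilde\Pi B_0\tilde\Pi,\qquad 0\le\chi\le1,\qquad \bar p(\chi\ne1)\le\tfrac1{10},\tag{10}$$

where $\tilde\Pi(x)$ is an orthogonal projector of corank at most $k$. The matrix

$$B_0-\tilde\Pi B_0\tilde\Pi=(I-\tilde\Pi)B_0+\tilde\Pi B_0(I-\tilde\Pi)$$

has nuclear norm at most $2k$. As $d\ge100k\ge100$, it follows that

$$-\mathbb E_{\bar p}[B:\nabla\xi]\ge\frac{d-1}4-2k-\frac d{20}>0.17\,d.\tag{11}$$

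For any smooth compactly supported $B$, integration by parts gives

$$\mathbb E_{p_t}[h_B\cdot\xi]=-\mathbb E_{p_t}[B:\nabla\xi]-\int\xi\cdot B\nabla u_t\,d\mu .$$

If $B$ is admissible, then (7)–(9) and $T-\tau\ge1/2$ bound the time average of the last term by $3\sqrt d\,\eta W\le\sqrt d\,e^{-L}\le0.04\,d$. So an admissible $B\in C_c^\infty$ for which the left side of (11) exceeds $0.17\,d$ has $\|h_B\|_*\ge1/10$.

To obtain one, start from $B=\Pi B_0\Pi$, which satisfies (9) strictly and has the form (10). Cutoff and mollification give skew-symmetric fields in $C_c^\infty$, of norm at most $1$, converging to $B$ almost everywhere. By dominated convergence, both strict inequalities eventually hold for these fields. Lemma 3 gives (5). Multiplication by $\varepsilon\in[-1,1]$ preserves admissibility. ∎

### 2. Proof of Theorem 2(b)

We replace $\Pi$ by a rational function and cut it off where it varies quickly. The comparison of successive derivatives below is in the spirit of Kane's strong anticoncentration [15].

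*Polynomial gradients.* By Cauchy's estimate, the components of $\nabla u_{t_j}$ are bounded by $e^{M^C}$ on a product of Bernstein ellipses around $Q$ with parameter $e^{cM^{-2}}$. Truncating their tensor Chebyshev series gives polynomial vector fields $V_j$, of total degree at most $M^C$, with

$$|V_j-\nabla u_{t_j}|\le\frac{\eta}{m^m\sqrt T}\quad\text{on }Q .$$

Here we used $m\le k\le M$ and $\eta\ge2^{-m}$. By first approximating slightly better and then adding small constant vectors, we may assume that $V=(V_1,\dots,V_k)$ has rank $k$ at some point. Put

$$\Gamma=\det(V^{\mathsf T}V),\qquad \tilde\Pi=I-V(V^{\mathsf T}V)^{-1}V^{\mathsf T}\quad\text{where }\Gamma>0 .$$

Both $\Gamma$ and $\Gamma\tilde\Pi$ are polynomial, of degree at most $\nu=M^C$. By Lemma 2, $|\tilde\Pi\nabla u_t|\le\eta G+\eta/\sqrt T$ almost everywhere on $Q$. Every field (10) built from this $\tilde\Pi$ and supported in $Q$ is therefore admissible.

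*Slicing.* Apply Lemma 1 with $\phi=0$ and $a^2=1/(1+E)$, and use $\int\varrho_t\,d\mu\le2$. By Cauchy–Schwarz, the time average of $\int|\nabla u_t|\,d\mu$ is at most $C(1+E)$. Hence

$$\Lambda:=1+\max_i\int_Q|\partial_i\bar p|\,dx\le CM .$$

On a segment of length at least $1$ parallel to $e_i$, we have $\sup\bar p\le\int(\bar p+|\partial_i\bar p|)\,dx_i$. So a subset of $Q$ that meets every line parallel to $e_i$ in length at most $\sigma$ has $\bar p$-measure at most $\Lambda\sigma$.

*Logarithmic derivatives.* Let $F$ be a real polynomial of degree at most $\nu$ in one variable. The inequality $|F'|>\lambda|F|$ forces a root within distance $\nu/\lambda$, so it holds on a set of length at most $2\nu^2/\lambda$.

For vector-valued $F$, the length is at most $4\nu^2/\lambda$. Indeed, at a point where $|F'|>\lambda|F|$, a standard Gaussian vector $Z$ satisfies $|Z\cdot F'|>\lambda|Z\cdot F|$ with probability at least $1/2$. This is because $Z\cdot(F'+\lambda F)$ and $Z\cdot(F'-\lambda F)$ are positively correlated. Fubini's theorem gives the claim.

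Apply this to the derivative tensors $\nabla^r\Gamma$, for $0\le r\le\nu$, in each coordinate direction. Take $\lambda=200\,d(\nu+1)\nu^2\Lambda$. Outside a subset of $Q$ of $\bar p$-measure at most $0.02$, the Frobenius norms satisfy

$$|\nabla^{r+1}\Gamma|\le\lambda\sqrt d\,|\nabla^r\Gamma|\qquad\text{for all }r.\tag{12}$$

*The cutoff.* Let

$$\rho=\frac1{2\lambda\sqrt d},\qquad \Psi=(\rho^r\nabla^r\Gamma)_{0\le r\le\nu},\qquad \vartheta=\frac{\Gamma}{|\Psi|}.$$

The vector $\Psi$ never vanishes, because $\Gamma\not\equiv0$. Its first and second partial derivatives are bounded by $|\Psi|/\rho$ and $|\Psi|/\rho^2$. Thus $\vartheta$ is smooth, and its first two derivatives are bounded by $M^C$. Where (12) holds, $\vartheta\ge\sqrt3/2$.

Where $\vartheta(x)\ge1/2$, we have $|\nabla^r\Gamma(x)|\le2\rho^{-r}\Gamma(x)$. Taylor's formula gives $\Gamma\le2e\,\Gamma(x)$ on the ball of radius $\rho$ about $x$. The entries of $\Gamma\tilde\Pi$ obey the same bound, since $\|\tilde\Pi\|\le1$. Markov's inequality along lines, polarization and the quotient rule then bound the first two derivatives of $\tilde\Pi$ at $x$ by $M^C$.

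Let $\chi$ be the product of two smooth cutoffs. The first is a function of $\vartheta$, equal to $0$ below $0.6$ and to $1$ above $0.8$. The second is supported inside $Q$ and equals $1$ at distance at least $1/(100d\Lambda)$ from its faces. Then $\bar p(\chi\ne1)\le0.05+0.02+0.02$.

The resulting field (10) is smooth, compactly supported and admissible, and its first two derivatives are bounded by $M^C$. Part 1 gives $\|h_B\|_*\ge1/10$. The formula $h_B=\nabla\cdot B+B\nabla\log\mu$ gives the stated bound. ∎

### 3. Proof of the Corollary

Here constants may depend on $\tau,T,C_0$. We have $K=0$ and $E\le Cd$, so $L=cd$ is allowed. It remains to verify $d^C$-regularity.

The entropy inequality gives $\mathbb E_{p_0}|x|^2\le4H+2d\log2$. Itô's formula then gives $\mathbb E_{p_t}|x|^2\le Cd$. A centered cube $Q$ of side $C\sqrt d$ therefore has $\bar p(Q)\ge0.95$.

For real $\zeta$, the density $p_t(\cdot+t\zeta)$ is the law of $x_t-t\zeta$. Its ratio to $\mu$ solves (3) with the time-dependent drive

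$$b_t^\zeta(x)=g(x+t\zeta)-(1+t)\zeta .$$

For complex $\zeta$ with $\max_j|\zeta_j|<d^{-C_0}/(2T)$, this drive is bounded by $C\sqrt d$ and depends holomorphically on $\zeta$ in the supremum norm. The variational initial value problem is an isomorphism [19], so its solution is holomorphic in $\zeta$. The energy estimate bounds the squared $L^2(\mu)$ norm of this solution by $\exp(H+T\sup|b^\zeta|^2/2)\le e^{Cd}$.

Cauchy's estimates at $\zeta=0$ now give, for $\tau\le t\le T$ and every multi-index $\alpha$,

$$\|\partial^\alpha p_t\|_{L^1}\le e^{Cd}\,\alpha!\,d^{C|\alpha|}.$$

Combine this with $\sup|F|\le\|\partial_1\cdots\partial_dF\|_{L^1}$. The Taylor series of $p_t$ then converges on polydiscs of radius $d^{-C}$, with sum at most $d^{Cd}$. On the corresponding neighborhood of $Q$, we have $|1/\mu|\le e^{Cd^2}$. The first two derivatives of $\log\mu$ are at most $C\sqrt d$ on $Q$. Theorem 2(b) applies. ∎

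## Appendix C: Proof of Theorem 3

### 1. The experiment

The first coordinate serves as a clock, and each other coordinate is tagged with its own clock frequency. Give $x_1$ period $2\pi/\omega$ and all other coordinates period $2\pi$. Let $\mu$ be uniform and $f=b=ve_1$. We choose

$$(1/\omega,\ v)=\begin{cases}\big(\min(d,\lfloor\sqrt E/20\rfloor),\ 4\pi/\omega\big),&E\ge400d,\\[2pt] \big(\lceil\sqrt d\,\rceil,\ 1/2\big),&E<400d.\end{cases}$$

Define the wave vectors $q_0=0$, $q_1=\omega e_1$, $q_j=j\omega e_1+e_j$ for $2\le j\le d$, and $q_{-j}=-q_j$. Let $c_0=1$ and $c_j=1/(4d)$ for $j\neq0$. Then

$$u_t=\sum_{|j|\le d}c_je^{-\lambda_jt}e^{iq_j\cdot x},\qquad\lambda_j=|q_j|^2+ij\omega v,$$

is a positive solution with $H\le1/16$. In both cases $H+2v^2\le\min(E,Cd^2)$. The quantities $1/\omega$, $v$ and $|\lambda_j|$ are at most $d^C$. The experiment is $d^C$-regular, with $Q$ a full period.

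### 2. Separating the modes

Let $N=2d+1$, $\Lambda=\max_j|q_j|^2$ and $z_j=e^{-\lambda_j/(2N)}$. Define

$$P_j(z)=\prod_{l\ne j}\frac{z-z_l}{z_j-z_l}=\sum_{l=0}^{N-1}P_{jl}z^l .$$

We claim that the $z_j$ are distinct and that

$$e^\Lambda\sum_l|P_{jl}|\le d^C\exp\Big(\frac{Cd^2}{E+d}\Big).\tag{13}$$

*Case $E\ge400d$.* Here $\Lambda\le2+1600d^2/E$. We can write $z_l=r_l\zeta_l$, where the $\zeta_l$ are all the $N$th roots of unity and $r:=e^{-\Lambda/(2N)}\le r_l\le1$.

Since $|z_j-z_l|\ge r|\zeta_j-\zeta_l|$, the denominator of $P_j$ has modulus at least $Nr^N$. For $|z|=1$,

$$|z-z_l|^2\le(1-r)^2+|z-\zeta_l|^2\le r^{-1}|z-r\zeta_l|^2 .$$

The numerator is therefore at most $r^{-N/2}|z^N-r^N|/|z-r\zeta_j|\le Nr^{-N/2}$. Thus $|P_j|\le e^\Lambda$ on the unit circle, and each coefficient is at most $e^\Lambda$.

*Case $E<400d$.* Here $\Lambda\le d+1$ and $|\lambda_j|\le N$. On the disc of radius $1/2$, the exponential shrinks distances by at most a factor $3$, so $|z_j-z_l|\ge|\lambda_j-\lambda_l|/(6N)$.

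If $m=\big||j|-|l|\big|\ge1$, comparing real parts gives $|z_j-z_l|\ge m^2/(72d^2)$. For fixed $j$, each value of $m$ occurs at most four times. For $l=-j\ne0$, comparing imaginary parts gives $|z_j-z_l|\ge d^{-C}$. The denominator is therefore at least

$$d^{-C}\,72^{-4d}\,(d!/d^d)^8\ge e^{-Cd}.$$

The coefficients of the numerator have absolute sum at most $2^N$. Since $d\le401d^2/(E+d)$, (13) follows.

### 3. Recovering the force

Let $\varepsilon=(1+\sup|h|)\int_1^2\|\hat p_t-p_t\|_{L^1}dt$. Let $\chi$ be the tent function of height $1$ on $[1,1+\sigma]$, where $\sigma=1/(2+2\max_j|\lambda_j|)$. Because $|e^{-\lambda_js}-1|\le1/2$ for $0\le s\le\sigma$,

$$\Big|\int\chi(t)e^{-\lambda_jt}dt\Big|\ge\frac{\sigma e^{-\Lambda}}4 .$$

Take any $\psi$ with $|\psi|,|\nabla\psi|,|\Delta\psi|\le d^C$. Subtracting the two Fokker–Planck equations gives

$$\int h\cdot\nabla\psi\,p_t=\frac d{dt}\int\psi\,(\hat p_t-p_t)-\int\big(\Delta\psi+(f+h)\cdot\nabla\psi\big)(\hat p_t-p_t).$$

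Integrate against the translates of $\chi$ by $l/(2N)$, for $0\le l<N$, all of which are supported in $[1,2]$. This yields

$$\Big|\int\chi(t)\int h\cdot\nabla\psi\;u_{t+l/(2N)}\,d\mu\,dt\Big|\le d^C\varepsilon .$$

By construction, $\sum_lP_{jl}u_{t+l/(2N)}=c_je^{-\lambda_jt}e^{iq_j\cdot x}$. With (13), we obtain for every $j$

$$\Big|\int e^{iq_j\cdot x}\,h\cdot\nabla\psi\,d\mu\Big|\le\varepsilon':=d^Ce^{Cd^2/(E+d)}\,\varepsilon .$$

Let $\xi$ be a test field for $\|\cdot\|_*$, and let $\varphi$ be any one of its components multiplied by $\bar p/\mu$. Use the last bound with index $j$ and $\psi=\varphi e^{-iq_j\cdot x}$, and again with index $0$ and $\psi=\varphi$. Subtracting gives

$$\Big|\int\varphi\,h\cdot q_j\,d\mu\Big|\le2\varepsilon'.$$

Finally, $h_1=h\cdot q_1/\omega$ and $h_j=h\cdot q_j-j\,h\cdot q_1$ for $j\ge2$. Hence $|\mathbb E_{\bar p}[h_j\xi_j]|\le Cd\,\varepsilon'$ for every $j$, which proves the theorem. ∎

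## Appendix D: Proof of Theorem 4

### 1. Few marginals span the time course

All total jump rates are at most $\rho=\mathcal A/T$. The forward generator is therefore $\rho(P-I)$, where $P$ is an $\ell^1$ contraction. For complex $z$, this gives $\|p_z\|_1\le e^{\rho(|z|-\operatorname{Re}z)}$.

Let $\eta=\sqrt{L/(\mathcal A+L)}$. On the Bernstein ellipse $z=\frac T2(1+\cosh(\eta+i\phi))$,

$$|z|-\operatorname{Re}z=\tfrac T2(\cosh\eta-1)(1-\cos\phi)\le T\eta^2 .$$

So $\|p_z\|_1\le e^L$ on and inside the ellipse. Also $1/\eta\le e^L$ and $(k-1)\eta\ge7L$. By Chebyshev interpolation, every $p_t$ with $t\in[0,T]$ is within $\ell^1$ distance $4e^{-5L}$ of the span of $k$ marginals $p_{t_1},\dots,p_{t_k}$.

### 2. Choice of the twin

Consider the compact polytope of arrays $\delta$ with $|\delta_i(x)|\le\alpha_i(x)$ and

$$\sum_i\big[\delta_i(y-e_i)\,p_{t_j}(y-e_i)-\delta_i(y)\,p_{t_j}(y)\big]=0\qquad\text{for all states }y\text{ and all }j\le k.\tag{14}$$

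It contains $0$, so it has an extreme point $\delta$. Put $\hat\alpha=\alpha+\delta$.

The difference of the two generators annihilates each $p_{t_j}$ and has $\ell^1$ operator norm at most $2\rho$. Duhamel's formula gives

$$\|\hat p_t-p_t\|_1\le8\mathcal Ae^{-5L}\le e^{-L},$$

which is (i).

### 3. Counting exceptional events

Let $F$ be the set of edges $x\to x+e_i$ with $|\delta_i(x)|<\alpha_i(x)$. By extremality, the columns of (14) indexed by $F$ are linearly independent. Take a nonzero term in the expansion of a nonzero maximal minor. It assigns to each edge of $F$ a distinct row $(y,j)$, where $y$ is an endpoint of that edge.

We can therefore split $F=F_{\rm out}\cup F_{\rm in}$ so that at most $k$ edges of $F_{\rm out}$ leave any state, and at most $k$ edges of $F_{\rm in}$ enter any state. The expected number of jumps through $F_{\rm out}$ is at most $k\bar\alpha T$.

Let $\mathsf N_t$ count the jumps through $F_{\rm in}$, and set $m_t(y)=\mathbb E\big[(d/k)^{\mathsf N_t};\,x_t=y\big]$. In the forward equation for $m_t$, the weighted rates entering any state sum to at most $\rho+k\bar\alpha(d/k)\le2\rho$. Hence $\max_ym_T(y)\le e^{2\mathcal A}$. Summing over the $(N+1)^d$ states and applying Jensen's inequality gives

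$$\log(d/k)\;\mathbb E\,\mathsf N_T\le d\log(N+1)+2\mathcal A ,$$

which proves (ii). ∎
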